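# A Short Proof of Generalized Policy Improvement for Diminishing Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized policy improvement (GPI) combines several policies by acting greedily on the largest of their action values. The main theorem of Moskovitz, Hromadka, Touati, Borsa and Sahani bounds the loss of this rule when rewards shrink with each visit. The inequality as printed is false, as we show with a five-state example. It becomes true when the local reward $r(s,a)$ in its error term is replaced by $\|r\|_\infty$, and no smaller multiple of $\|r\|_\infty$ suffices. We prove the corrected theorem in a few lines from two observations about visit counts. The proof makes no use of the $\lambda$ representation, and it removes one of the three error terms. A second short argument covers signed rewards and gives a local form of the bound.

## 1 Introduction

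Seeing one more room before leaving a museum is usually a good decision. A visitor who makes that decision in every room, forgetting which rooms she has seen, will never leave. In reinforcement learning (RL) with fixed, discounted rewards, repeating a one-step improvement is always safe, and this fact underlies *generalized policy improvement* (GPI) [2]. Under *diminishing marginal utility* (DMU), repetition can use up the reward that made the step attractive.

Moskovitz et al. [1] formalize DMU in RL, and their Theorem 5.1 bounds the loss of GPI in this setting. Theirs is the only earlier argument for such a bound that we know of. It combines a recursion for their *$\lambda$ representation* ($\lambda$R), a bound on its entries, an analysis of a perturbed Bellman operator, and a comparison between diminishing rates.

Here we give a direct proof. The statement first needs a correction, because **the printed inequality is false** (Section 3). We prove the corrected inequality with a smaller error term (Section 4). The idea is to compare both of its sides with the *undiminished* value of the GPI policy. All proofs are in Appendix A and rely on no outside result. The proof of the main theorem is Appendix A.1.

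## 2 Preliminaries

**Standard RL.** An environment has a finite or countable state space, finitely many actions at each state, a transition kernel, and a discount $\gamma\in[0,1)$. A task is a bounded reward function $r(s,a)$, and we write $r_t=r(s_t,a_t)$. As in [1], policies are stationary. The expectation $\mathbb E_\nu$ is over trajectories that start at $(s_0,a_0)=(s,a)$ and follow the policy $\nu$ afterwards, so it is a function of $(s,a)$. Inequalities between functions are pointwise.

Let $P^\nu f=\mathbb E_\nu f(s_1,a_1)$. For bounded $f$ and $g$,

$$
f\le g+\gamma P^\nu f\quad\Longrightarrow\quad f\le \mathbb E_\nu\sum_{t\ge0}\gamma^t g(s_t,a_t).\tag{2.1}
$$

To see this, substitute the hypothesis into itself repeatedly. The remainder $\gamma^k(P^\nu)^kf$ tends to zero.

**Policy Composition.** Given policies $\pi_1,\dots,\pi_J$ and estimates $\tilde Q^{\pi_j}$ of their action values, the GPI policy is

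$$
\pi(s)\in\arg\max_a\max_j\tilde Q^{\pi_j}(s,a).\tag{2.2}
$$

When rewards do not diminish and the estimates are uniformly $\epsilon$-accurate, Barreto et al. [2, Theorem 1] show that $Q^\pi\ge\max_jQ^{\pi_j}-2\epsilon/(1-\gamma)$.

## 3 Diminishing Marginal Utility

**Problem Statement.** Let $n_t=\#\{0\le k<t:s_k=s_t\}$ count the earlier visits to the current state. The action value of $\nu$ at diminishing rate $\lambda\in[0,1]$ is

$$
Q^\nu_\lambda=\mathbb E_\nu\sum_{t\ge0}\gamma^t\lambda^{n_t}r_t,\qquad\text{with }0^0=1.\tag{3.1}
$$

Everything below also holds if $n_t$ counts earlier occurrences of the pair $(s_t,a_t)$. We abbreviate

$$
\kappa_\lambda=\frac{\gamma(1-\lambda)}{1-\lambda\gamma}.
$$

In [1, Theorem 5.1], each $\pi_j$ is optimal for some task in the environment, the true rate is $\lambda$, and the agent assumes a rate $\hat\lambda$. The claim is that $\|Q^{\pi_j}-\tilde Q^{\pi_j}\|_\infty\le\epsilon$ for all $j$ implies

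$$
Q^\pi_\lambda(s,a)\ge\max_jQ^{\pi_j}(s,a)-\frac{2\epsilon+|\lambda-\hat\lambda|\,\|r\|_\infty+\kappa_\lambda\, r(s,a)}{1-\gamma}.\tag{3.2}
$$

The proof there assumes $r\ge0$, with a remark that absolute values handle other signs. The statement leaves open whether $Q^{\pi_j}$ is evaluated at $\lambda$ or at $\hat\lambda$. We evaluate it at an arbitrary rate $\alpha$, which covers both choices.

**The Printed Bound Fails.** With exact estimates and the correct rate, (3.2) says that GPI loses nothing from any pair with zero immediate reward. However, the loss can come later in the trajectory.

**Lemma 3.1 (Counterexample).** *Let $\hat\lambda=\lambda\in[0,1)$, $\epsilon=0$ and $J=1$.*

1. *For every $\gamma\in(0,1)$, inequality (3.2) fails in a deterministic five-state environment with rewards in $\{0,1\}$.*
2. *For every $c<1$, inequality (3.2) with $c\|r\|_\infty$ in place of $r(s,a)$ fails for some $\gamma$ and some finite environment with rewards in $\{0,1\}$.*

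The error in [1] occurs in the proof of Lemma B.5. A one-step inequality is iterated there as though its term in $r(s,a)$ were constant along the trajectory.

## 4 Policy Composition under DMU

**A Bound from Visit Counts.** Our main result is the following.

**Theorem 4.1 (GPI).** *Let $r\ge0$ and $\lambda,\alpha\in[0,1]$. Let $\pi_1,\dots,\pi_J$ be any policies, suppose that $\|Q^{\pi_j}_\alpha-\tilde Q^{\pi_j}\|_\infty\le\epsilon$ for all $j$, and define $\pi$ by (2.2). Then*

$$
Q^\pi_\lambda\ \ge\ \max_jQ^{\pi_j}_\alpha-\frac1{1-\gamma}\left(2\gamma\epsilon+\frac{\gamma(1-\lambda)\|r\|_\infty}{1-\lambda\gamma}\right).
$$

Taking $\alpha=\lambda$ or $\alpha=\hat\lambda$ gives (3.2) with $\|r\|_\infty$ in place of $r(s,a)$. The term $|\lambda-\hat\lambda|\,\|r\|_\infty$ is unnecessary, $2\epsilon$ improves to $2\gamma\epsilon$, and the $\pi_j$ need not be optimal for any task.

Two observations give the proof. First, forgetting the visit at time $0$ can only increase later rewards. The classical improvement argument therefore bounds every $Q_\alpha^{\pi_j}$ by the undiminished value $Q_1^\pi$, up to estimation error. Second, $n_t\le t$, so $Q_1^\pi-Q_\lambda^\pi$ is at most a difference of two geometric series. That difference is exactly the last term of the theorem.

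Theorem A.1 extends the result to signed rewards, with the same constant when $\alpha=\lambda$. It also shows that $\|r\|_\infty$ can be replaced by the discounted average of $|r_t|$ along $\pi$, which is a valid local substitute for $r(s,a)$.

**Changing the Rate.** One may also assume accuracy at one rate and compare with the base policies at another. The next result converts between rates.

**Proposition 4.1 (Rate Comparison).** *If $r\ge0$ and $0\le\alpha\le\beta\le1$, then every policy $\nu$ satisfies*

$$
0\le Q^\nu_\beta-Q^\nu_\alpha\le\frac{\gamma(\beta-\alpha)\|r\|_\infty}{(1-\gamma)(1-\alpha\gamma)}.
$$

Thus the conclusion of Theorem 4.1 holds unchanged against $\max_jQ_\beta^{\pi_j}$ for any $\beta\le\alpha$. For $\beta>\alpha$ it holds with the additional loss displayed above. Appendix A.3 shows that the mismatch term of (3.2) is too small in that case.

## 5 Conclusion

**Limitations.** We have proved a corrected form of [1, Theorem 5.1], since its printed form cannot be proved. For $\alpha=\lambda$, we have shown the constant to be sharp only in the limit $\gamma\to1$. Our counterexample concerns the stationary policy (2.2) that appears in the theorem. It does not apply to an agent that re-evaluates its policies on the depleted rewards at every step, as in [1, Appendix G]. Such an agent performs ordinary GPI on states augmented with visit counts, so the bound of [2] applies whenever its estimates are accurate on that larger space.

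For the stationary policy, the guarantee under DMU follows from the classical improvement argument and two inequalities for visit counts. The $\lambda$R is a way to compute the estimates, but the analysis does not need it.

## References

[1] T. Moskovitz, S. Hromadka, A. Touati, D. Borsa and M. Sahani. A state representation for diminishing rewards. *NeurIPS*, 2023. Statements and numbering refer to arXiv:2309.03710.

[2] A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017. arXiv:1606.05312.

[3] C. W. Chan and V. F. Farias. Stochastic depletion problems: effective myopic policies for a class of dynamic optimization problems. arXiv:0801.3695, 2008.

[4] M. Prajapat, M. Mutný, M. N. Zeilinger and A. Krause. Submodular reinforcement learning. *ICLR*, 2024. arXiv:2307.13372.

[5] R. De Santi, M. Prajapat and A. Krause. Global reinforcement learning: beyond linear and convex rewards via submodular semi-gradient methods. *ICML*, 2024. arXiv:2407.09905.

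[6] *Policy iteration algorithm for Chen equation based decision making problems.* arXiv:2612.16439, 2026.

## Appendix A: Theoretical Analysis

We prove the results in the order in which they were stated.

*Proof of Lemma 3.1.* Take states $o,x,y$ and a directed cycle $z_1\to\dots\to z_N\to z_1$. The state $o$ leads to $x$. The agent has a choice only at $x$ and $y$, where *swap* moves to the other of these two states and *leave* moves to $z_1$.

Let $\pi_1$ always leave. It is optimal for the task that pays $1$ on the cycle and $0$ elsewhere, because it enters the cycle as early as possible. The new task pays $0$ at $o$ and $1$ everywhere else.

Going forever around a fresh cycle of $m$ unit rewards yields

$$
v_m=\frac{1-\gamma^m}{(1-\gamma)(1-\lambda\gamma^m)}<\frac1{1-\gamma},
$$

and hence $1+\gamma v_m>v_m$. For $s\in\{x,y\}$ it follows that

$$
Q_\lambda^{\pi_1}(s,\text{swap})=1+\gamma(1+\gamma v_N)>1+\gamma v_N=Q_\lambda^{\pi_1}(s,\text{leave}).
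$$

So the GPI policy swaps forever, and its loss at $o$ is

$$
Q_\lambda^{\pi_1}(o,a)-Q_\lambda^\pi(o,a)=\gamma(1+\gamma v_N-v_2).
$$

For $N=2$ this is positive, whereas (3.2) allows no loss because $r(o,a)=0$. This proves part 1.

As $N\to\infty$, the loss tends to

$$
\gamma\left(\frac1{1-\gamma}-v_2\right)=\frac{\kappa_\lambda}{1-\gamma}\cdot\frac{\gamma^2(1-\lambda\gamma)}{1-\lambda\gamma^2}.
$$

The last factor tends to $1$ as $\gamma\to1$. Since $\|r\|_\infty=1$, choosing $\gamma$ close to $1$ and then $N$ large proves part 2. ∎

### A.1 Proof of Theorem 4.1

Let $U=\max_jQ^{\pi_j}_\alpha$. The policy $\pi$ is greedy for a function within $\epsilon$ of $U$, so

$$
Q_\alpha^{\pi_j}(s,b)\le U(s,b)\le U(s,\pi(s))+2\epsilon\qquad\text{for all }j,s,b.\tag{A.1}
$$

For each $j$ we then have

$$
Q^{\pi_j}_\alpha\overset{(i)}{\le}r+\gamma P^{\pi_j}Q^{\pi_j}_\alpha\overset{(ii)}{\le}r+2\gamma\epsilon+\gamma P^\pi U.
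$$

By the Markov property, the middle expression is the expected return of $\pi_j$ when the visit at time $0$ is omitted from every count $n_t$. Lowering a count cannot decrease $\alpha^{n_t}r_t$, which gives $(i)$. Step $(ii)$ is (A.1) applied at the next state.

Maximizing over $j$ and applying (2.1) gives $U\le\mathbb E_\pi\sum_t\gamma^tr_t+2\gamma\epsilon/(1-\gamma)$. Now subtract $Q_\lambda^\pi$ and use $n_t\le t$:

$$
U-Q_\lambda^\pi-\frac{2\gamma\epsilon}{1-\gamma}
\le\mathbb E_\pi\sum_{t\ge0}\gamma^t(1-\lambda^{n_t})r_t
\le\|r\|_\infty\sum_{t\ge0}\gamma^t(1-\lambda^t)
=\frac{\gamma(1-\lambda)\|r\|_\infty}{(1-\gamma)(1-\lambda\gamma)}.\qquad∎
$$

### A.2 An Extension of Theorem 4.1

In this subsection the reward depends only on the object being counted, as in the reward model of [1, Eq. (3.1)]. That is, either $r$ is a function of the state, or $n_t$ counts state-action pairs. Write $r^\pm=\max(\pm r,0)$.

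**Theorem A.1 (Signed Rewards; Local Form).** *Keep the hypotheses of Theorem 4.1, but allow $r$ to take either sign. Then*

$$
Q^\pi_\lambda\ge\max_jQ^{\pi_j}_\alpha-\frac{2\gamma\epsilon}{1-\gamma}-\mathbb E_\pi\sum_{t\ge0}\gamma^t\left(\kappa_\lambda r_t^++\kappa_\alpha r_t^-\right).
$$

If $\alpha=\lambda$, or if $r\ge0$, this gives (3.2) with $r(s,a)$ replaced by

$$
(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t|r_t|\ \le\ \|r\|_\infty .
$$

In these cases the printed inequality does hold at every pair where $r(s,a)$ is at least this average.

*Proof.* Fix a rate $\mu$ and a trajectory. Let $G$ be its return at rate $\mu$, and let $G'$ be the return of the same trajectory started at time $1$ with fresh counts. Let $1\le t_1<t_2<\cdots$ be the times, if any, at which the initial state (or pair) recurs. Restarting lowers the count at time $t_k$ from $k$ to $k-1$ and changes no other count. Hence

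$$
G-\gamma G'=(1-\theta)r_0,\qquad \theta=(1-\mu)\sum_k\gamma^{t_k}\mu^{k-1}.\tag{A.2}
$$

Since $t_k\ge k$, we have $0\le\theta\le\kappa_\mu$. Taking expectations under any policy $\nu$ gives

$$
r-\kappa_\mu r^+\ \le\ Q_\mu^\nu-\gamma P^\nu Q_\mu^\nu\ \le\ r+\kappa_\mu r^-.
$$

Apply the right inequality to $(\mu,\nu)=(\alpha,\pi_j)$ and use (A.1), which does not depend on the sign of $r$. Maximizing over $j$ gives $U\le r+\kappa_\alpha r^-+2\gamma\epsilon+\gamma P^\pi U$. Subtracting the left inequality for $(\mu,\nu)=(\lambda,\pi)$ yields

$$
U-Q_\lambda^\pi\le2\gamma\epsilon+\kappa_\lambda r^++\kappa_\alpha r^-+\gamma P^\pi(U-Q_\lambda^\pi).
$$

The result follows from (2.1). ∎

The term $\kappa_\alpha r^-$ is needed. Equality holds for one state and one action with $r=-1$, $\lambda=1$ and $\epsilon=0$.

### A.3 Changing the Rate

*Proof of Proposition 4.1.* Since $n_t\le t$ and $\beta\le1$,

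$$
0\le\beta^{n_t}-\alpha^{n_t}=(\beta-\alpha)\sum_{k=0}^{n_t-1}\alpha^k\beta^{n_t-1-k}\le(\beta-\alpha)\sum_{k=0}^{t-1}\alpha^k.
$$

Multiply by $\gamma^tr_t$, sum over $t$ and take expectations. The claim follows from $0\le r_t\le\|r\|_\infty$ and

$$
\sum_{t\ge0}\gamma^t\sum_{k=0}^{t-1}\alpha^k=\frac{\gamma}{(1-\gamma)(1-\alpha\gamma)}.\qquad∎
$$

For $\beta=1$, one state with one action and reward $1$ attains the upper bound. When $\alpha<1$ and $\gamma(1+\alpha)>1$, this contradicts the bound $(\beta-\alpha)\|r\|_\infty/(1-\gamma)$ of [1, Lemma B.6].

**Mixed Readings.** One could read $Q^{\pi_j}$ at one of the rates $\lambda,\hat\lambda$ in the hypothesis of (3.2), and at the other in its conclusion. Section 4 proves the corrected bound when the conclusion uses the smaller rate. When it uses the larger rate, the bound can fail even with $\|r\|_\infty$ in place of $r(s,a)$.

To see this, extend the environment of Lemma 3.1. Give $o$ a second action, leading to an absorbing state $g$ with reward $1.9$, and add a zero-reward state $w$ that leads to $o$. Take $\gamma=0.99$. Let $\pi_1$ move from $o$ to $g$, and leave at $x$ and $y$. This policy is optimal for the task that pays $100$ at $g$, $1$ on the cycle and $0$ elsewhere.

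Use exact estimates at rate $\alpha=0.99$, and compute $v_m$ at that rate. At $o$, moving to $g$ has estimated value $1.9\gamma/(1-\alpha\gamma)<96\gamma$. Moving to $x$ has estimated value $\gamma(1+\gamma v_N)$, which tends to $100\gamma$. So for large $N$, the GPI policy moves to $x$ and swaps forever. Its loss against $Q_1^{\pi_1}(w,a)=190\gamma^2$ is too large under either assignment of the two rates:

| $(\lambda,\hat\lambda)$ | $Q_\lambda^\pi(w,a)$ | Actual loss | Loss allowed by (3.2) with $\lVert r\rVert_\infty$ |
|---|---|---|---|
| $(1,\ 0.99)$ | $100\gamma^2$ | $>88$ | $1.9$ |
| $(0.99,\ 1)$ | $\gamma^2v_2<67.01\gamma^2$ | $>120$ | $<97$ |

## Appendix B: Additional Related Work

The model, the form of the bound and the constant $\kappa_\lambda$ are due to Moskovitz et al. [1]. Identity (A.2), which we use only for the extension, is a pathwise version of their recursion. The greedy estimate (A.1) and the iteration (2.1) form the classical policy improvement argument, applied to several policies as in [2].

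Our two observations also have relatives in earlier work. Chan and Farias [3] use monotonicity of value under depletion to analyze myopic policies. Comparing a diminishing objective with an additive one is the idea behind the curvature guarantees in submodular RL [4, 5]. Those guarantees concern other algorithms and are stated relative to an optimal policy. Finally, endless postponement is a familiar way for greedy improvement to fail without discounting, and [6, Example 7.1] gives a recent instance. In Lemma 3.1, depletion produces a similar failure under discounting.
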